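\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Om}{\Omega}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Toep}{Toep}
\DeclareMathOperator{\Synth}{Synth}

\title{Randomized eigensolver with feedback deflation:\\ dominant eigenpairs of nonsymmetric matrices\\ without orthogonalization of long vectors}
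\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To find $k$ eigenpairs of an $n\times n$ matrix, the Krylov-Schur method and its sketched variants spend at least of the order of $nk^2$ operations on combining basis vectors. This work removes that term for nonsymmetric matrices. The method, called feedback deflation, iterates on one vector at a time, observes it through a sparse sketch $\Om$, and keeps it bounded by corrections from the range of $\Om^*$. Let $A$ have simple eigenvalues and let $0<\gamma\le1$. With probability $0.9$, the method finds every eigenpair whose eigenvalue is not negligibly small and has modulus at least $e^\gamma|\lambda_{k+1}|$. It takes $\widetilde O(k(\nnz(A)+n)/\gamma+k^3/\gamma^3)$ operations and two working vectors of length $n$. The only spectral information it needs is a bound on the eigenvector condition number and on the inverse eigenvalue separation, which enters through its logarithm. Long vectors carry logarithmically many bits, while computations in the small dimension are assumed exact. After a small sparse perturbation, the result applies to every matrix, with polylogarithmically many bits. If a suitable curve separating the wanted eigenvalues is known, the method returns a sketch-orthonormal partial Schur factorization, whatever the Jordan structure.
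\end{abstract}

\section{Introduction}

We consider the computation of $k\ll n$ eigenpairs, or of the associated invariant subspace, of a large sparse nonsymmetric matrix $A$. Its eigenvalues are ordered so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. The standard tools are subspace iteration \cite{Saad}, the implicitly restarted Arnoldi method \cite{Sorensen} and the Krylov-Schur method \cite{Stewart}. They store at least $k$ vectors of length $n$ and orthogonalize new vectors against them, since the largest eigenvalues would otherwise swamp the others. A product with a sparse $A$ may cost only $O(n)$ operations, and the orthogonalization that follows it costs of the order of $nk$.

Sketching reduces this cost. Randomized Gram-Schmidt \cite{BG} evaluates inner products on the short vectors $\Om x$, where $\Om\in\mathbb{R}^{d\times n}$ is a random embedding. De Damas and Grigori \cite{dDG} build on it a randomized Krylov-Schur method (rKS) with deflation, report speedups by factors of two to four, and propose to use a lower precision for the long vectors than for the sketches; see also \cite{GKSS}. The gain is a constant factor, because both orthogonalization and deflation in rKS still apply an update
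\begin{equation}\label{eq:rks}
x\;\leftarrow\;x-U(\Om U)^\dagger\Om x
\end{equation}
with a dense tall matrix $U$. Truncated and selective recurrences \cite{NT,GS} avoid this update, but they come with no general bound on the condition number of the basis, and forming $k$ Ritz vectors still takes of the order of $nk^2$ operations. A term of at least this size also appears in the bounds of \cite{MM,AL,KW} for the singular value problem.

In exact arithmetic there is a known way around it, due to Eberly et al.\ \cite{EGGSV} for linear systems. If the starting block is a sparse matrix $\Om^*$, the small matrices $\Om A^t\Om^*$ are cheap to compute, and any vector $\sum_tA^t\Om^*s_t$ can be regenerated by Horner's rule. Peng and Vempala \cite{PV} carry this out in finite precision, with a word length proportional to the number of Krylov steps. For an eigenvalue problem with relative gap $\gamma$, that word length is of order $1/\gamma$, which is harmless only when the gap is large. For $\nnz(A)=O(n)$, and up to logarithms, one can thus spend $nk^2/\gamma$ bit operations on long vectors by orthogonalizing, or $nk/\gamma^2$ by lengthening the words.

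In this article we obtain $nk/\gamma$. We replace \eqref{eq:rks} by the update
\[
x\;\leftarrow\;x+\Om^*s,
\]
where $s$ is computed in the small dimension from the current and past sketches of $x$. Such a correction disturbs the rest of the spectrum far more than it changes the growing components, so its later effects must be predicted. The predictions in turn can only be measured on an iteration that is already stable. We break this circle by doubling: a model of the iteration over $\tau$ steps stabilizes it well enough to measure a model over $2\tau$ steps, and the errors do not accumulate from one doubling to the next (Theorem~\ref{th:learn}).

This leads to the following results. All of them allow rounding errors in every operation on long vectors and assume exact computations in the small dimension. The notation $\widetilde O$ hides logarithmic factors.
\begin{itemize}
\item Suppose that a known annulus of relative width $\gamma$ separates $k$ dominant eigenvalues from the others, and that the resolvent is bounded on it. Then a sketch-orthonormal partial Schur factorization is obtained with $\widetilde O(k/\gamma)$ products with $A$, $\widetilde O(nk/\gamma+k^3/\gamma^3)$ other operations, two working vectors, and a logarithmic word length (Theorem~\ref{th:schur}). The matrix may be defective. For ellipses and other Laurent polynomial curves, one gets the rate of the corresponding Faber polynomials (Corollary~\ref{cor:faber}).
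\item Suppose that $A$ is diagonalizable and that its $k$ leading eigenvalues are distinct, with known bounds on the conditioning and the separation. Then neither a gap nor its location is needed. At the same cost and with probability $0.9$, the method finds all eigenpairs with $|\lambda_i|\ge e^\gamma|\lambda_{k+1}|$, down to a negligible modulus (Theorem~\ref{th:free}).
\item The last statement holds for \emph{every} matrix in the backward sense, that is, for a nearby matrix $A+E$, when $\gamma$ and the tolerance are at least $n^{-O(1)}$. The word length is then polylogarithmic (Corollary~\ref{cor:all}).
\end{itemize}
No products with $A^*$ and no linear solves with $A$ are used. The sketch only has to embed subspaces that are independent of it, unlike the restarted Krylov subspaces of rKS.

Several ingredients come from control theory. Lemma~\ref{lem:structure} is a finite horizon coprime factorization built on a deadbeat feedback \cite{Vid}. Describing a system by shifts of measured trajectories, and steering it by least squares, follows \cite{WRMD,CLD}. Identification and control are alternated in \cite{LAKM}, and \cite{HWQ} learns to stabilize a system with few unstable modes. In linear algebra, the closest relative is the implicit application of sketched low-rank preconditioners to linear systems in \cite{DMY}. To our knowledge, the use of feedback in place of orthogonalization and the resulting bounds for nonsymmetric eigenvalue problems are new.

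Section~\ref{sec:prelim} fixes the notation and the model of arithmetic. Section~\ref{sec:rec} studies the corrected recurrence, and Section~\ref{sec:feedback} derives the feedback and the way it is learned. Partial Schur factorizations are extracted in Section~\ref{sec:schur}. Section~\ref{sec:free} removes the need for a spectral gap.

\subsection{Preliminaries}\label{sec:prelim}

The field $\F$ is $\mathbb{R}$ or $\mathbb{C}$. Norms are Euclidean or spectral, $B^\dagger$ is the pseudoinverse, and $\sigma_j(B)$ is the $j$-th largest singular value. We use the following sparse embedding.

\begin{proposition}[{\cite[Theorem 3.2]{CDD}, with distortion $1/2$}]\label{prop:ose}
For $j\ge1$ and $0<p<1/2$ there is a random matrix $\Om\in\mathbb{R}^{d\times n}$, with $d=O(j+\log(1/p))$ and $\zeta=O(\log^3(j/p))$ nonzero entries $\pm\zeta^{-1/2}$ per column, that has the following property. For any fixed subspace of $\F^n$ of dimension at most $j$, with probability at least $1-p$, all its vectors satisfy $\frac12\norm{x}\le\norm{\Om x}\le\frac32\norm{x}$.
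\end{proposition}

The complex case follows from the real one by embedding real and imaginary parts. Note that $\norm{\Om}\le\sqrt n$.

The only operations on long vectors, apart from a final normalization, are
\begin{equation}\label{eq:rec}
y_t=\Om x_t+f_t,\qquad x_{t+1}=A(x_t+\Om^*s_t)+w_{t+1}.
\end{equation}
We call this a \emph{step}. It needs two vectors of length $n$, one product with $A$ and $O(n+\nnz(\Om))$ other operations. The rounding errors $f_t$ and $w_{t+1}$ are arbitrary, subject to
\begin{equation}\label{eq:round}
\norm{f_t},\ \norm{w_{t+1}}\le u\,(\norm{x_t}+\norm{s_t}).
\end{equation}
Floating point arithmetic satisfies \eqref{eq:round} with $u$ equal to the unit roundoff times a polynomial in $n$, $d$, $\norm A$ and $\norm\Om$. When the step is applied to a scaled or augmented matrix, \eqref{eq:round} is assumed for that matrix. Computations in the small dimension are taken to be exact, and a dense factorization of order $m$ (Cholesky, QR, singular value or Schur) counts as $O(m^3)$ operations. Statements on working vectors do not count the storage of $A$, $\Om$ and the output.

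We also need a standard perturbation bound.

\begin{lemma}\label{lem:pert}
Let $B$ have rank $j$ and let $P$ be the orthogonal projector onto its range. Let $\tP$ be the orthogonal projector onto $j$ leading left singular vectors of $\widetilde B$. Then $\norm{\tP-P}\le2\norm{\widetilde B-B}/\sigma_j(B)$.
\end{lemma}
\begin{proof}
We have $\norm{(I-\tP)B}\le\sigma_{j+1}(\widetilde B)+\norm{\widetilde B-B}\le2\norm{\widetilde B-B}$. The two projectors have equal rank, so $\norm{\tP-P}=\norm{(I-\tP)P}=\norm{(I-\tP)BB^\dagger}$.
\end{proof}

\section{A Krylov recurrence with sketched corrections}\label{sec:rec}

This section describes what can be seen of the recurrence \eqref{eq:rec} in the small dimension. The powers of $A$ may be exponentially large, yet all the bounds below are polynomial.

\subsection{Runs and records}

\begin{definition}[Run and record]
A \emph{run} of length $\tau$ consists of the steps \eqref{eq:rec} for $t=0,\dots,\tau-1$, from a vector $x_0$ and with any corrections $s_t\in\F^d$. With $w_0:=x_0$, its \emph{record} and its \emph{disturbance} are
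\[
v=(y_0,s_0,y_1,s_1,\dots,y_{\tau-1},s_{\tau-1})\in\F^{2d\tau},\qquad e=(w_0,\dots,w_\tau,f_0,\dots,f_{\tau-1}).
\]
The records of the runs with $e=0$ form a subspace $\G_\tau$ of dimension $d\tau$. The orthogonal projector onto $\G_\tau$ is denoted $P_\tau$.
\end{definition}

For any $v\in\F^{2d\tau}$ we write $y_t(v)$ and $s_t(v)$ for its blocks. The words ``before'' and ``through'' refer to the above order, and ``through'' includes the named block. Let $J$ be the coordinate projector onto all blocks $s_t$, and $J_2$ the one onto the blocks $s_t$ with $t\ge2$. The delay $D$ inserts a pair of zero blocks in front of a record and drops the last pair. It maps $\G_\tau$ into itself. For a matrix $E$ with $2d\tau$ rows we set
\[
\Toep(E)=(E\ \ DE\ \cdots\ D^{\tau-1}E).
\]

\begin{definition}[Hypothesis $H(\kappa,q)$]\label{def:H}
Let $\kappa\ge2$ and $q\ge2$. The pair $(A,\Om)$ satisfies $H(\kappa,q)$ if there are matrices $X$ and $Y$, possibly with no columns, and an invertible $\Lambda$, such that
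\[
X^*X=Y^*X=I,\qquad AX=X\Lambda,\qquad Y^*A=\Lambda Y^*,
\]
and such that, with $Q=I-XY^*$,
\begin{gather*}
\norm A,\ \norm\Om,\ \norm Y\le\kappa,\qquad \norm{\Om Xc},\ \norm{\Om Yc}\ge\norm c/\kappa\quad\text{for all }c,\\
\norm{A^tQ}\le\kappa,\qquad\norm{\Lambda^{-t}}\le\kappa\qquad(0\le t\le q).
\end{gather*}
\end{definition}

Thus the part of $A$ that the sketch does not embed stays bounded for $q$ steps, while $\Lambda^t$ may grow like $\kappa^t$. The algorithms never have access to $X$, $Y$ or $\Lambda$.

Under this hypothesis we put
\[
K=(2\kappa dq)^{c_0},
\]
where the absolute constant $c_0$ is large enough for $K\ge100dq$ and for Lemma~\ref{lem:structure}. We write $a\lesssim b$ if $a\le K^cb$ for an absolute constant $c$, and $O_K(b)$ for a term whose norm is $\lesssim b$. A quantity is \emph{small} if it is at most $K^{-c}$ for a sufficiently large absolute constant $c$.

\begin{remark}
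In general, the growth of $\Lambda^t$ cannot be avoided by choosing a better polynomial filter. Let the eigenvalues of $A$ be the $m$-th roots of unity multiplied by $1$, $e^\gamma$ and $e$, with $\gamma<1$, and let the $k=2m$ largest be wanted. For a polynomial $p=\sum p_jz^j$ of degree below $m$, the mean of $|p|^2$ over the eigenvalues of modulus $R$ is $I(R)=\sum|p_j|^2R^{2j}$. Since $\log I$ is convex in $\log R$, the condition $I(1)\le\eta^2I(e^\gamma)$ forces $I(e)\ge\eta^{-2(1-\gamma)/\gamma}I(e^\gamma)$. The wanted components of a filtered vector then spread over $(1/\gamma-1)\log_2(1/\eta)$ bits. A filter of degree $m$ or more, applied to $k$ vectors, already costs $k^2/2$ products.
\end{remark}

\subsection{The structure of exact records}

\begin{lemma}\label{lem:structure}
Assume $H(\kappa,q)$ and let $1\le\tau\le q$.
\begin{enumerate}
\item[(a)] There are block lower triangular Toeplitz matrices $V\in\F^{2d\tau\times d\tau}$ and $W\in\F^{d\tau\times2d\tau}$, whose blocks do not depend on $\tau$, with $\range V=\G_\tau$ and $WV=I$. With $\Pi=VW$, the norms of $V$, $W$, $\Pi$ and $I-\Pi$ are at most $K$. The first block column $V_0$ of $V$ satisfies $J_2V_0=0$.
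\item[(b)] If $h$ vanishes before $y_t$, then $\Pi h$ vanishes through $y_t$. If $h$ vanishes through $y_t$, then in addition $s_t(\Pi h)=s_t(h)$.
\item[(c)] Every run of length $\tau$ satisfies $\dist(v,\G_\tau)\le K\norm e$ and, for $0\le t\le\tau$,
\[
\norm{x_t}\le K(\norm v+\norm e),\qquad\norm{Qx_t}\le K(\norm{Jv}+\norm e).
\]
\item[(d)] For every $g\in\G_\tau$ there is $g'\in\G_\tau$ with $J_2g'=J_2g$ and $\norm{g'}\le K\norm{J_2g}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z=(Y^*\Om^*)^\dagger$, so that $Y^*\Om^*Z=I$ and $\norm Z\le\kappa$. For any run put $a_t=Y^*x_t$. Then $x_t=Xa_t+Qx_t$ and
\begin{align}
a_{t+1}&=\Lambda(a_t+Y^*\Om^*s_t)+Y^*w_{t+1},\label{eq:a}\\
Qx_t&=\sum_{j<t}A^{t-j}Q\Om^*s_j+\sum_{j\le t}A^{t-j}Qw_j,\label{eq:bulk}\\
a_t&=(\Om X)^\dagger(y_t-f_t-\Om Qx_t).\label{eq:obs}
\end{align}
Every matrix in these formulas is bounded by a fixed power of $\kappa$, and the sums have at most $q+1$ terms. In this proof, ``bounded'' means bounded with a factor that is a fixed polynomial in $\kappa$ and $q$.

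(a) Given $\xi=(\xi_0,\dots,\xi_{\tau-1})$, let $V\xi$ be the record of the undisturbed run with $s_t=\xi_t-Za_t$. Then $a_0=0$, and \eqref{eq:a} gives $a_{t+1}=\Lambda Y^*\Om^*\xi_t$. Hence the $a_t$ and $s_t$, and by \eqref{eq:bulk} the $y_t$, are bounded in terms of $\norm\xi$. If $\xi_t=0$ for $t\ge1$, then $s_t=0$ for $t\ge2$. Define
\[
(Wv)_t=s_t(v)+Z(\Om X)^\dagger\Big(y_t(v)-\Om\sum_{j<t}A^{t-j}Q\Om^*s_j(v)\Big).
\]
This map is bounded. On an undisturbed record it equals $s_t+Za_t$, by \eqref{eq:bulk} and \eqref{eq:obs}. Thus $WV=I$, and $\range V=\G_\tau$ by counting dimensions. Both maps are causal and invariant under time shifts, hence block lower triangular Toeplitz.

(b) Let $\xi=Wh$. If $h$ vanishes before $y_t$, then $\xi_j=0$ for $j<t$. The run defining $V\xi$ therefore has $x_j=0$ for $j\le t$, $s_j=0$ for $j<t$, and $s_t=\xi_t$. If also $y_t(h)=0$, then $\xi_t=s_t(h)$.

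(c) The bound on $Qx_t$ is \eqref{eq:bulk}. The bound on $x_t$ follows from \eqref{eq:obs} for $t<\tau$, and from one more step for $t=\tau$. Now consider a second run with the same disturbance $e$ and with the corrections $s'_t=-Za'_t$. By \eqref{eq:a}, $a'_t=Y^*w_t$, so its record $v'$ is bounded in terms of $\norm e$. By linearity, $v-v'\in\G_\tau$.

(d) The claim is trivial for $\tau\le2$. Otherwise, let $g'$ be the undisturbed record with $s'_t=s_t(g)$ for $t\ge2$, $s'_1=0$ and $s'_0=-Z\sum_{j\ge2}\Lambda^{-j}Y^*\Om^*s'_j$. For $t\ge1$, \eqref{eq:a} gives
\[
a_t=\sum_{j<t}\Lambda^{t-j}Y^*\Om^*s'_j=-\sum_{j\ge\max(t,2)}\Lambda^{t-j}Y^*\Om^*s'_j.
\]
Only nonpositive powers of $\Lambda$ remain. Together with \eqref{eq:bulk}, this bounds $g'$ in terms of $\norm{J_2g}$.
\end{proof}

\section{The feedback deflation method}\label{sec:feedback}

The corrections in the last proof use the unknown matrices $X$ and $Y$. We show here that an approximation of $P_\tau$ is enough to stabilize the recurrence, and then how to compute one. A \emph{model of accuracy $\delta$} for the horizon $\tau$ is an orthogonal projector $\tP$ with $\norm{\tP-P_\tau}\le\delta$. Hypothesis $H(\kappa,q)$ is assumed throughout this section, and $\tau\le q$.

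\subsection{Following a prescribed record}

Given a model $\tP$, compute the factorization
\begin{equation}\label{eq:chol}
I+K^6(I-\tP)=L^*L,\qquad L\text{ lower triangular},
\end{equation}
which is a Cholesky factorization with the order of the unknowns reversed. Let $L_s$ consist of the rows of $L$ in the positions of the blocks $s_t$.

\begin{definition}[Controlled run]
The \emph{controlled run} with reference $r\in\F^{2d\tau}$ is the run of length $\tau$ whose record $v$ satisfies $L_s(v-r)=0$.
\end{definition}

Since $L$ is lower triangular and invertible, the $t$-th block row of this equation determines $s_t$ from $y_0,s_0,\dots,y_t$. The correction is therefore available when it is needed, at a cost of $O(d^2\tau)$ operations per step.

\begin{theorem}\label{th:track}
Let $\delta\le K^{-13}$ and $u\le K^{-6}$. For every $x_0$ and $r$, the controlled run satisfies
\[
\norm e\le2\norm{x_0}+K^5u\norm r,\qquad\norm{v-r}\le K^3\dist(r,\G_\tau)+K^4\norm e.
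\]
\end{theorem}

In particular, rounding errors are amplified polynomially, and not by $\norm{A^\tau}$. The proof rests on the following lemma.

\begin{lemma}\label{lem:L}
If $\delta\le K^{-13}$, then $\norm{L_s}\le K^2$, and $\norm{L_sg}\ge\norm g/2$ for all $g\in\G_\tau$.
\end{lemma}
\begin{proof}
Write $P=P_\tau$. For a block position $j$, define
\[
\phi_j(v)=\min\big\{\norm{v'}^2+K^6\norm{(I-P)v'}^2:\ v'\text{ agrees with }v\text{ through block }j\big\}.
\]
Define $\tilde\phi_j$ in the same way with $\tP$, so that the objective is $\norm{Lv'}^2$. The rows of $Lv'$ after block $j$ can be annihilated by the free entries of $v'$. Hence block $j$ of $Lv$ has squared norm $\tilde\phi_j(v)-\tilde\phi_{j-1}(v)$, where the minimum without constraint is $0$. The two objectives differ by at most $K^6\delta\norm{v'}^2$, so
\begin{equation}\label{eq:phi}
|\tilde\phi_j(v)-\phi_j(v)|\le K^{-7}\phi_j(v).
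\end{equation}
Taking $v'=v$ shows that $\phi_j(v)\le(1+K^6)\norm v^2$ in general, and that $\phi_j(g)\le\norm g^2$ for $g\in\G_\tau$.

Let $j$ be the position of $s_t$. Let $v'$ attain $\phi_{j-1}(v)$ and put $b=(I-P)v'$. Then $K^6\norm b^2\le(1+K^6)\norm v^2$, so $\norm b\le2\norm v$. Consider
\[
v''=v'+\Pi(v-v')=\Pi v+(I-\Pi)b.
\]
Since $v-v'$ vanishes through $y_t$, Lemma~\ref{lem:structure}(b) shows that $v''$ agrees with $v$ through $s_t$. Moreover $(I-P)v''=b$. Therefore
\[
\phi_j(v)-\phi_{j-1}(v)\le\norm{v''}^2\le9K^2\norm v^2.
\]
Using \eqref{eq:phi} and summing over $t$ gives $\norm{L_sv}^2\le\tau(9K^2+2)\norm v^2\le K^4\norm v^2$.

Now let $j$ be the position of $y_t$ and let $g\in\G_\tau$. Let $v'$ attain $\phi_{j-1}(g)$ and put $b=(I-P)v'$. Then $\norm{v'}\le\norm g$ and $\norm b\le K^{-3}\norm g$. By Lemma~\ref{lem:structure}(b), the vector $\Pi v'=g+\Pi(v'-g)$ agrees with $g$ through $y_t$. It lies in $\G_\tau$, and $\norm{\Pi v'-v'}=\norm{(I-\Pi)b}\le K^{-2}\norm g$. Therefore
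\[
\phi_j(g)-\phi_{j-1}(g)\le\norm{\Pi v'}^2-\norm{v'}^2\le3K^{-2}\norm g^2.
\]
By \eqref{eq:phi}, the rows of $Lg$ in the positions of the $y_t$ have total squared norm at most $4\tau K^{-2}\norm g^2\le\frac34\norm g^2$. Since $\norm{Lg}\ge\norm g$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:track}]
Split $v-r=g+h$ with $g=P_\tau(v-r)$. By Lemma~\ref{lem:structure}(c), $\norm h\le\dist(r,\G_\tau)+K\norm e$. From $L_sg=-L_sh$ and Lemma~\ref{lem:L} we get $\norm g\le2K^2\norm h$. This proves the second bound, which implies $\norm v+\norm e\le2K^3\norm r+2K^4\norm e$. By \eqref{eq:round} and Lemma~\ref{lem:structure}(c),
\[
\norm e\le\norm{x_0}+u\sqrt{2\tau}\,(K+1)(\norm v+\norm e)\le\norm{x_0}+\tfrac12uK^5\norm r+\tfrac12uK^6\norm e.
\]
As $uK^6\le1$, the first bound follows.
\end{proof}

\subsection{Deriving the algorithm}

The space $\G_1=\{(0,s_0)\}$ is known without any computation. To pass from $\G_\tau$ to $\G_{2\tau}$ we can afford only $O(d)$ runs, although the dimension of $\G_{2\tau}$ is $2d\tau$. We therefore look for a few records whose delays span $\G_{2\tau}$ in a well-conditioned way. The columns of $V_0$ would serve. They are unknown, but they belong to the space $\G_\tau\cap\ker J_2$, which has dimension at most $2d$ and can be read off the model. Algorithm~\ref{alg:learn} follows a basis of this space for $\tau$ steps and then merely keeps the vector bounded for $\tau$ more steps.

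\begin{algorithm}[!htbp]
\caption{Learning a model by doubling}\label{alg:learn}
\begin{algorithmic}[1]
\Require $A$, $\Om$, $K$, and a power of two $q$.
\Ensure A model $\tP_q$ for the horizon $q$.
\State $\tP_1=P_1$.
\For{$\tau=1,2,4,\dots,q/2$}
\State Compute the factor $L$ in \eqref{eq:chol} for $\tP_\tau$.
\State Let $R$ hold orthonormal eigenvectors of $(I-\tP_\tau)+J_2$ for its $d\min(\tau,2)$ smallest eigenvalues.
\State For each column $r$ of $R$, perform the controlled run from $x_0=0$ with reference $r$. Continue from its last vector with the controlled run with reference $0$. Store the joined record as a column of $E$.
\State Let $\tP_{2\tau}$ project onto the $2d\tau$ leading left singular vectors of $\Toep(E)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:learn}
Assume $H(\kappa,q)$ and let $u$ be small. Then Algorithm~\ref{alg:learn} returns a model with $\norm{\tP_q-P_q}\lesssim u$. It performs at most $4dq$ steps and $O(d^3q^3)$ operations in the small dimension.
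\end{theorem}
\begin{proof}
The pass with horizon $\tau$ performs at most $2d$ runs of length $2\tau$, and factorizations of order $O(d\tau)$. Summing over $\tau$ gives the cost. For the accuracy, we prove that there are absolute constants $c_1,c_2$ such that
\begin{equation}\label{eq:ind}
\delta:=\norm{\tP_\tau-P_\tau}\le K^{-c_1}\ \text{ and }\ u\le K^{-c_1}\quad\Longrightarrow\quad\norm{\tP_{2\tau}-P_{2\tau}}\le K^{c_2}u.
\end{equation}
The conclusion does not involve $\delta$, so the theorem follows by induction when $u\le K^{-c_1-c_2}$.

\emph{The references.} The space $\mathcal E=\G_\tau\cap\ker J_2$ has dimension $d\min(\tau,2)$, and it is the kernel of the positive semidefinite matrix $B=(I-P_\tau)+J_2$. Lemma~\ref{lem:structure}(d), applied to $g=P_\tau v$, gives
\[
\dist(v,\mathcal E)\le(K+1)\norm{(I-P_\tau)v}+K\norm{J_2v}\le2K(v^*Bv)^{1/2}.
\]
The nonzero eigenvalues of $B$ are thus at least $1/(4K^2)$. By Lemma~\ref{lem:pert}, $RR^*$ is within $O_K(\delta)$ of the orthogonal projector onto $\mathcal E$. Hence the columns of $R$ are within $O_K(\delta)$ of $\G_\tau$. Since $\range V_0\subset\mathcal E$, we also have
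\begin{equation}\label{eq:V0}
RF=V_0+O_K(\delta),\qquad F:=R^*V_0,\qquad\norm F\le K.
\end{equation}

\emph{The runs.} Apply Theorem~\ref{th:track} and Lemma~\ref{lem:structure}(c) to each half of a run. In the first half, the record is $r+O_K(\delta+u)$, and all $x_t$, including $x_\tau$, are $O_K(1)$. The second half starts from $x_\tau$, so its record and its vectors are $O_K(1)$ as well. Now regard the two halves as one run of length $2\tau$ from $x_0=0$. By \eqref{eq:round}, its disturbance is $O_K(u)$. Lemma~\ref{lem:structure}(c) for the horizon $2\tau$ shows that $E_0:=P_{2\tau}E$ satisfies $E_0=E+O_K(u)$. Consequently
\begin{equation}\label{eq:E0}
\Toep(E)=\Toep(E_0)+O_K(u),\qquad\range\Toep(E_0)\subset\G_{2\tau}.
\end{equation}

\emph{The conditioning.} Let $V$ and $W$ now refer to the horizon $2\tau$, and put $\Theta=W\Toep(E_0F)$. This square matrix is block lower triangular Toeplitz. Splitting time into two halves therefore gives
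\[
\Theta=\begin{pmatrix}\Theta_1&0\\ \Theta_2&\Theta_1\end{pmatrix},\qquad\Theta_2=O_K(1).
\]
By \eqref{eq:V0}, the first half of $E_0F$ is $V_0+O_K(\delta+u)$. Since $WV=I$ also holds for the horizon $\tau$, we obtain $\Theta_1=I+O_K(\delta+u)$. For $c_1$ large enough $\norm{\Theta_1^{-1}}\le2$, and then $\norm{\Theta^{-1}}\le2+4\norm{\Theta_2}\lesssim1$.

The range of $\Toep(E_0F)$ lies in $\G_{2\tau}$, so $\Toep(E_0F)=V\Theta$. Every $g\in\G_{2\tau}$ can thus be written as
\[
g=VWg=\Toep(E_0)\,(I\otimes F)\,\Theta^{-1}Wg.
\]
This shows that $\Toep(E_0)$ has range exactly $\G_{2\tau}$, and that its smallest nonzero singular value is $\gtrsim1$. Lemma~\ref{lem:pert} and \eqref{eq:E0} now give \eqref{eq:ind}.
\end{proof}

\section{Extraction of a partial Schur factorization}\label{sec:schur}

This section explains how the dominant invariant subspace is recognized in the model, and how its vectors are produced one at a time.

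\subsection{From records to vectors}

Assume $H(\kappa,q)$, let $u$ be small, and let $\tP=\tP_q$ be the output of Algorithm~\ref{alg:learn}. A dominant eigenvector grows out of almost nothing, without corrections. We therefore measure records by
\[
\omega(v)=(v^*\mathcal Bv)^{1/2},\qquad\mathcal B=(I-\tP)+J.
\]
For a coefficient vector $c$, let $\Phi c$ be the record with $s_t=0$ and $y_t=\Om X\Lambda^{t-q+2}c$ for $0\le t<q$. In the other direction, put $c(r)=(\Om X)^\dagger y_{q-2}(r)$. Both maps are linear with norm $\lesssim1$, and $c(\Phi c)=c$. They serve only in the analysis.

Let $\Synth(r)$ be the vector $x_{q-2}$ of the controlled run from $x_0=0$ with reference $r$. It costs at most $q$ steps.

\begin{lemma}\label{lem:synth}
For all $c$ we have $\omega(\Phi c)\lesssim\norm{\Lambda^{2-q}c}+u\norm c$. For all $r$, with $\Delta=\omega(r)+u\norm r$,
\[
r=\Phi c(r)+O_K(\Delta),\qquad\Synth(r)=Xc(r)+O_K(\Delta).
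\]
\end{lemma}
\begin{proof}
The vector $\Phi c$ is the record of the run without corrections whose only disturbance is $x_0=X\Lambda^{2-q}c$. The first claim follows from Lemma~\ref{lem:structure}(c) and Theorem~\ref{th:learn}.

For the second, $\dist(r,\G_q)\lesssim\Delta$. By Theorem~\ref{th:track}, the controlled run has $\norm e\lesssim\Delta$ and $\norm{v-r}\lesssim\Delta$. Thus $\norm{Jv}\lesssim\Delta$, and $Qx_t=O_K(\Delta)$ by Lemma~\ref{lem:structure}(c). With \eqref{eq:a} it follows that
\[
x_t=Xa_t+O_K(\Delta),\qquad y_t(r)=\Om Xa_t+O_K(\Delta),\qquad a_{t+1}=\Lambda a_t+O_K(\Delta).
\]
The middle relation gives $a_{q-2}=c(r)+O_K(\Delta)$. Solve the last relation one step forward from $t=q-2$, and backward down to $t=0$ using $\norm{\Lambda^{-j}}\le\kappa$. This gives $a_t=\Lambda^{t-q+2}c(r)+O_K(\Delta)$ for all $t<q$, and both estimates follow.
\end{proof}

We use the lemma as follows. Let $\eps\ge u$ be small, and let $N$ have orthonormal columns with $\omega(Nz)\lesssim\eps\norm z$ for all $z$. Put $C=c(N)$, $S=y_{q-2}(N)$ and $S'=y_{q-1}(N)$, columnwise. Then $N=\Phi C+O_K(\eps)$. Since $N$ is orthonormal, we get for all $z$
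\begin{equation}\label{eq:N}
\begin{gathered}
\norm z\lesssim\norm{Cz}\lesssim\norm z,\qquad\Synth(Nz)=XCz+O_K(\eps\norm z),\\
S=\Om XC+O_K(\eps),\qquad S'=\Om X\Lambda C+O_K(\eps).
\end{gathered}
\end{equation}
In particular $\norm{Sz}\gtrsim\norm z$. The pair $(S,S')$ plays the role of $(\Om U,\Om AU)$ in the sketched Rayleigh-Ritz procedure, for a basis $U$ that is never stored.

\subsection{Eigenvalues outside a circle}

Following \cite{dDG}, a sketch-orthonormal partial Schur factorization is a relation $AU=UT$ with $\Om U$ orthonormal and $T$ upper triangular, or quasi-triangular if $\F=\mathbb{R}$. Algorithm~\ref{alg:schur} applies the whitening and the Schur transformation to the references, before any column of $U$ exists. We scale $A$ so that the separating circle is the unit circle.

\begin{algorithm}[!htbp]
\caption{Partial Schur factorization by feedback deflation}\label{alg:schur}
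\begin{algorithmic}[1]
\Require $A$, $\Om$, $k$, $K$, $q$.
\State Compute $\tP_q$ by Algorithm~\ref{alg:learn}.
\State Let $N$ hold orthonormal eigenvectors of $\mathcal B$ for its $k$ smallest eigenvalues, and extract $S$ and $S'$.
\State Compute a QR factorization $S=S_0R_0$ and a Schur form $S_0^*S'R_0^{-1}=Z_0TZ_0^*$. Set $G=R_0^{-1}Z_0$.
\State Return $T$ and the matrix $U$ obtained by applying $\Synth$ to each column of $NG$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:schur}
Let $\kappa\ge2$ and $\gamma,\eta\in(0,1]$. Let $A\in\F^{n\times n}$ have exactly $k$ eigenvalues outside the unit circle, counted with multiplicity, and suppose that
\[
\norm A\le\kappa,\qquad\norm{(zI-A)^{-1}}\le\kappa\quad\text{for }1\le|z|\le e^\gamma.
\]
Suppose that $\norm\Om\le\kappa$, and that $\norm{\Om x}\ge\norm x/\kappa$ on the right and on the left invariant subspace of these eigenvalues. There are a power of two $q=O(\gamma^{-1}\log(\kappa d/(\gamma\eta)))$ and an absolute constant $c$ for which the following holds. If $u\le\eta(\kappa dq)^{-c}$, then Algorithm~\ref{alg:schur} returns $U$ and a (quasi-)triangular $T$ with
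\[
\norm{AU-UT}\le\eta,\qquad\norm{(\Om U)^*\Om U-I}\le\eta.
\]
Moreover, the right invariant subspace has a basis $U_\star$, with $AU_\star=U_\star T_\star$, such that $\norm{U-U_\star}\le\eta$ and $\norm{T-T_\star}\le\eta$. The algorithm uses at most $5dq$ products with $A$, $O(dq(n+\nnz(\Om))+d^3q^3)$ other operations, and two working vectors of length $n$.
\end{theorem}
\begin{proof}
Let $X$ be an orthonormal basis of the right invariant subspace, and let $XY^*$ be the spectral projector. By the Cauchy formula,
\[
A^tQ=\frac1{2\pi i}\oint_{|z|=1}z^t(zI-A)^{-1}dz,\qquad\Lambda^{-t}=\frac{-1}{2\pi i}\oint_{|z|=e^\gamma}z^{-t}(zI-\Lambda)^{-1}dz,
\]
for $t\ge0$ and $t\ge1$ respectively. Hence $\norm{A^tQ}\le\kappa$, $\norm Y=\norm{I-Q}\le\kappa+1$ and $\norm{\Lambda^{-t}}\le3\kappa e^{-\gamma t}$. Also $\norm{Yc}\ge\norm c$, because $X^*Y=I$. So $H(3\kappa,q)$ holds for every $q$, and we take the corresponding $K$. Since $K$ is polynomial in $\kappa dq$, a value of $q$ of the stated size and the bound on $u$ make $\eps=e^{-\gamma q}+u$ at most $\eta K^{-c'}$, for any prescribed absolute constant $c'$.

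By Lemma~\ref{lem:synth}, $\omega(v)\lesssim\eps\norm v$ on the $k$-dimensional space $\range\Phi$. By the min-max principle the same holds on $\range N$, so \eqref{eq:N} applies. The matrix $C$ is square, and $C$, $G$ and their inverses are $O_K(1)$. Put
\[
U_\star=XCG,\qquad T_\star=(CG)^{-1}\Lambda CG.
\]
Then $AU_\star=U_\star T_\star$. By \eqref{eq:N}, $U=U_\star+O_K(\eps)$ and $\Om U_\star=S_0Z_0+O_K(\eps)$, where $S_0Z_0$ has orthonormal columns. Finally,
\[
T=(S_0Z_0)^*S'G=(S_0Z_0)^*\Om U_\star T_\star+O_K(\eps)=T_\star+O_K(\eps).
\]
All four quantities in the statement are therefore $O_K(\eps)$, hence at most $\eta$. The number of steps is at most $4dq+kq$, and $k\le d$.
\end{proof}

The two subspaces in the theorem do not depend on $\Om$. If $\kappa\ge\sqrt n$, Proposition~\ref{prop:ose} provides a suitable sketch with probability $0.99$, with $d=O(k)$ and $\nnz(\Om)=O(n\log^3(2k))$. The condition number of $U$ is then at most $3+O(\kappa\eta)$ when $\kappa\eta$ is small enough.

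\subsection{Other separating curves}

Krylov methods converge faster than the power method when the unwanted spectrum does not fill a disc. Feedback deflation has the same advantage if an enclosing curve is known. We describe the curve, after scaling, by a Laurent polynomial
\[
\psi(z)=z+\sum_{j=0}^{\ell-1}b_jz^{-j},\qquad b_j\in\F,\quad|b_j|\le\kappa,
\]
that is injective on $|z|\ge1$.

\begin{corollary}\label{cor:faber}
In Theorem~\ref{th:schur}, suppose instead that exactly $k$ eigenvalues lie in $\psi(\{|z|>1\})$ and that $\norm{(\psi(z)I-A)^{-1}}\le\kappa$ for $1\le|z|\le e^\gamma$. Then a factorization with the same guarantees can be computed for these eigenvalues. In the bounds on $q$ and $u$, $\kappa$ is replaced by $\kappa\ell$. The method uses $O(\ell)$ working vectors and $O(n\ell)$ more operations per product with $A$.
\end{corollary}
\begin{proof}
In this proof, ``bounded'' means at most $(\kappa\ell)^{O(1)}$. On $\F^{n\ell}$ define
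\[
\widehat A(x^1,\dots,x^\ell)=\Big(Ax^1-\sum_{j=0}^{\ell-1}b_jx^{j+1},\ x^1,\dots,x^{\ell-1}\Big),\qquad\widehat\Om=(\Om\ 0\ \cdots\ 0).
\]
Eliminating $x^2,\dots,x^\ell$ shows that $\det(zI-\widehat A)=z^{n(\ell-1)}\det(\psi(z)I-A)$, and that the resolvent of $\widehat A$ is bounded on $1\le|z|\le e^\gamma$. So $\widehat A$ has exactly $k$ eigenvalues outside the unit circle.

Let $X,Y,\Lambda$ belong to the $k$ eigenvalues of $A$, and let $\widehat\Lambda=\psi^{-1}(\Lambda)$. Cauchy integrals over the curve $\psi(\{|z|=1\})$ show that $Y$ and all powers $\widehat\Lambda^{-j}$, $j\ge0$, are bounded. Direct multiplication shows that the dominant right and left invariant subspaces of $\widehat A$ are spanned by the columns and the rows, respectively, of
\[
\begin{pmatrix}X\\X\widehat\Lambda^{-1}\\\vdots\\X\widehat\Lambda^{1-\ell}\end{pmatrix}\quad\text{and}\quad(Y^*\ \ B_1Y^*\ \cdots\ B_{\ell-1}Y^*),\qquad B_j=-\sum_{i=j}^{\ell-1}b_i\widehat\Lambda^{j-i-1}.
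\]
In both subspaces, the norm of a vector is at most a bounded multiple of the norm of its first block. Thus Theorem~\ref{th:schur} applies to $(\widehat A,\widehat\Om)$ with a bounded constant in place of $\kappa$. We use it with the tolerance $\hat\eta=\eta(\kappa\ell)^{-c}$, for a large absolute $c$, and obtain $\widehat U,\widehat T$ close to $\widehat U_\star,\widehat T_\star$.

Let $U$ and $U_\star$ be the first blocks of $\widehat U$ and $\widehat U_\star$, and put $T=\psi(\widehat T)$ and $T_\star=\psi(\widehat T_\star)$. Then $U_\star=XG'$ and $\widehat T_\star=G'^{-1}\widehat\Lambda G'$ for some $G'$, so $AU_\star=U_\star T_\star$. Since $\Om U_\star$ is nearly orthonormal, $G'$ and its inverse are bounded, and hence so are the negative powers of $\widehat T_\star$. By induction on $j\le\ell$, the identity
\[
\widehat T^{-j}-\widehat T_\star^{-j}=\sum_{i=0}^{j-1}\widehat T^{-i}(\widehat T^{-1}-\widehat T_\star^{-1})\widehat T_\star^{-(j-1-i)}
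\]
shows that its left side is at most a bounded multiple of $\hat\eta$. The same then holds for $T-T_\star$, and the four bounds follow. The matrix $T$ has the (quasi-)triangular form of $\widehat T$.
\end{proof}

Ellipses correspond to $\ell=2$. For instance, let $A$ be diagonalizable, with unwanted eigenvalues in $[-1,1]$ and wanted eigenvalues of modulus at least $1+g$, where $g\le1$. Ellipses with foci $\pm1$ then give $\gamma$ of order $\sqrt g$, and the number of products is $\widetilde O(k/\sqrt g)$.

\section{Eigenpairs without a spectral gap}\label{sec:free}

We now take $\F=\mathbb{C}$. We no longer assume that a gap exists after $\lambda_k$, or that anything is known about the location of the eigenvalues. The number $\gamma$ becomes a resolution chosen by the user.

\begin{theorem}\label{th:free}
Let $1\le k<n$, $\kappa\ge4n$ and $\gamma,\eta\in(0,1]$. Let $A\in\mathbb{C}^{n\times n}$ satisfy $\norm A\le1$ and have an eigenvector matrix of condition number at most $\kappa$. Suppose that $|\lambda_i-\lambda_j|\ge1/\kappa$ for $i<j\le k$, and put
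\[
\rho_\star=\max\{|\lambda_{k+1}|,1/\kappa\}.
\]
There are a power of two $q=O(\gamma^{-1}\log(\kappa/(\gamma\eta)))$ and an absolute constant $c$ for which the following holds. If $u\le(\gamma\eta/\kappa)^c$, then with probability at least $0.9$, Algorithm~\ref{alg:free} returns at most $k$ pairs $(\tilde\lambda,\tilde x)$ such that
\begin{enumerate}
\item[(i)] each of them satisfies $|\tilde\lambda-\lambda_i|\le\eta$ and $\norm{\tilde x-x}\le\eta$ for some $i\le k$ and some unit eigenvector $x$ of $\lambda_i$;
\item[(ii)] every $\lambda_i$ with $|\lambda_i|\ge e^\gamma\rho_\star$ is approximated in this way.
\end{enumerate}
It uses at most $9dq$ products with $A$, $O(dqn\zeta+d^3q^3)$ other operations and two working vectors of length $n$, where $d=O(k+\log\log q)$ and $\zeta=O(\log^3(k\log q))$.
\end{theorem}

\begin{algorithm}[!htbp]
\caption{Dominant eigenpairs by feedback deflation}\label{alg:free}
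\begin{algorithmic}[1]
\Require $A$, $k$, $\kappa$, $\gamma$, $q$. Set $M=6q\kappa^4$ and $\eps=e^{-\gamma q/2}$.
\State Stack two independent sketches $\Om_1,\Om_2$ from Proposition~\ref{prop:ose}, with $j=k+1$ and $p=1/(40+40\log_2q)$, into $\Om\in\mathbb{R}^{d\times n}$. Let $K$ be the constant for $H(\kappa M^8,q)$, and set $\rho=1/\kappa$.
\For{$\tau=2,4,\dots,q/2$}
\State Compute a model $\tP_\tau$ for $A/\rho$ by Algorithm~\ref{alg:learn}.
\State Set $\tilde\chi=1/\sigma_{d\tau-k}(J\tP_\tau)$ and $\rho\leftarrow\rho\max\{1,\tilde\chi/M\}^{1/(\tau-1)}$.
\EndFor
\State Compute a model $\tP_q$ for $A/\rho$. Let $N$ hold orthonormal eigenvectors of $\mathcal B$ for all its eigenvalues at most $\eps^2$, and extract $S$ and $S'$.
\State Draw a standard complex Gaussian matrix $\Gamma$ of the size of $S$. For each distinct eigenvalue $\mu$ of the pencil $\Gamma^*S'-\mu\Gamma^*S$, compute a unit eigenvector $z$.
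\State Whenever $\norm{S'z-\mu Sz}\le\sqrt\eps$, return $\rho\mu$ and the normalized vector $\Synth(Nz)$.
\end{algorithmic}
\end{algorithm}

The proof occupies the next two subsections. Let $X,Y,\Lambda,Q$ belong to the eigenvalues of modulus greater than $\rho_\star$, of which there are at most $k$. The bound on the eigenvector matrix gives, for all $t\ge0$,
\begin{equation}\label{eq:diag}
\norm Y\le\kappa,\quad\norm{A^tQ}\le\kappa\rho_\star^t,\quad\norm{\Lambda^{-t}}\le\kappa\rho_\star^{-t},\quad\sigma_{k+1}(A^t)\ge|\lambda_{k+1}|^t/\kappa.
\end{equation}
We ask that $\Om_1$ embed $\range X$, $\range Y$, and the span of $k+1$ leading left singular vectors of $A^{\tau-1}$, for $\tau=2,4,\dots,q$. We ask that $\Om_2$ embed the span of $k+1$ leading right singular vectors of each $\Om_1A^{\tau-1}$. By Proposition~\ref{prop:ose}, all of this holds with probability at least $0.95$, and we work on this event. Since $\Om_1A^{\tau-1}\Om_2^*$ is a submatrix of $\Om A^{\tau-1}\Om^*$, we have
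\begin{equation}\label{eq:corner}
\sigma_{k+1}(\Om A^{\tau-1}\Om^*)\ge|\lambda_{k+1}|^{\tau-1}/(4\kappa).
\end{equation}

\subsection{Finding the radius}

A run of length $\tau$ tolerates a relative error of order $(\log M)/\tau$ in the radius. The next lemma shows that it determines the radius well enough for a run of length $2\tau$.

\begin{lemma}\label{lem:radius}
Let $u$ be small. Whenever Algorithm~\ref{alg:free} calls Algorithm~\ref{alg:learn} with the horizon $\tau$, including $\tau=q$, we have
\begin{equation}\label{eq:inv}
1/\kappa\le\rho\le\rho_\star,\qquad(\rho_\star/\rho)^\tau\le M^8,
\end{equation}
and $(A/\rho,\Om)$ satisfies $H(\kappa M^8,\tau)$.
\end{lemma}
\begin{proof}
The last claim follows from \eqref{eq:diag} and \eqref{eq:inv}. For $\tau=2$, \eqref{eq:inv} holds because $\rho_\star\le1$. Assume it for some $\tau<q$ and put $\theta=(\rho_\star/\rho)^{\tau-1}\ge1$.

For the matrix $A/\rho$, the space $\G_\tau$ is the graph of the map $\mathcal T:(s_j)\mapsto(y_t)$, whose block $(t,j)$ is $\Om(A/\rho)^{t-j}\Om^*$ for $t>j$ and zero otherwise. The nonzero singular values of $JP_\tau$ are therefore the numbers $(1+\sigma_i(\mathcal T)^2)^{-1/2}$, $1\le i\le d\tau$. Hence
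\[
\chi:=1/\sigma_{d\tau-k}(JP_\tau)=(1+\sigma_{k+1}(\mathcal T)^2)^{1/2}.
\]
Subtract from $\mathcal T$ the matrix with blocks $\Om X(\Lambda/\rho)^{t-j}Y^*\Om^*$ for \emph{all} $t$ and $j$, which has rank at most $k$. The difference is block Toeplitz. By \eqref{eq:diag}, its blocks have norm at most $\kappa^3\theta$ for $t>j$ and at most $\kappa^4$ for $t\le j$. So $\sigma_{k+1}(\mathcal T)\le2q\kappa^4\theta$, and $\chi\le M\theta/2$.

In the other direction, $\chi\ge\theta/(4\kappa)$. If $\rho_\star=|\lambda_{k+1}|$, this follows from \eqref{eq:corner}, applied to the block $(\tau-1,0)$ of $\mathcal T$. Otherwise $\rho=\rho_\star=1/\kappa$ and $\theta=1$.

By Theorem~\ref{th:learn}, whose proof allows any larger value of $K$, we have $|1/\tilde\chi-1/\chi|\lesssim u$. Since $\chi\le M^9\lesssim1$, the number $\tilde\chi$ is within a factor $2$ of $\chi$, and so $\theta/M\le\tilde\chi\le M\theta$. The updated radius $\rho'$ therefore satisfies $\rho\le\rho'\le\rho_\star$ and $(\rho_\star/\rho')^{\tau-1}\le M^2$. As $2\tau\le4(\tau-1)$, this is \eqref{eq:inv} for $2\tau$.
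\end{proof}

\subsection{Separating eigenpairs from spurious Ritz pairs}

Without a gap, $\range N$ may contain mixtures of slowly growing eigenvectors, which produce spurious Ritz values. The residual test rejects inaccurate pairs, and the random matrix $\Gamma$ keeps them from spoiling the accurate ones. Random projections are used for a similar purpose in \cite{HMP,Shao}.

\begin{proof}[Proof of Theorem~\ref{th:free}]
The constant $K$ is polynomial in $\kappa q$. We can thus choose $q$ of the stated size so that $\sqrt\eps\le\eta K^{-c'}$, for any prescribed absolute $c'$, and then $c$ so that $u\le\eps^2$. From now on $\Lambda$ stands for $\Lambda/\rho$, with the final radius $\rho$. Its eigenvalues $\mu_i=\lambda_i/\rho$ are at least $1/\kappa$ apart, and it has an eigenvector matrix of condition number at most $\kappa$. Let $c_i$ be its unit eigenvectors. By Lemma~\ref{lem:radius}, the relations \eqref{eq:N} hold. In particular $C$ is injective, so $N$ has $m\le k$ columns.

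(i) Let $(\mu,z)$ pass the residual test. Since $\norm{Sz}\gtrsim1$ and $\norm{S'z}\le1$, we have $|\mu|\lesssim1$. By \eqref{eq:N}, $(\Lambda-\mu I)Cz=O_K(\sqrt\eps)$ and $\norm{Cz}\gtrsim1$. Expand $Cz$ in the eigenvectors $c_i$. A largest coefficient identifies an index $i$ with $\mu=\mu_i+O_K(\sqrt\eps)$. By the separation of the eigenvalues, all other coefficients are $O_K(\sqrt\eps)$. Since $\Synth(Nz)=XCz+O_K(\eps)$, claim (i) follows.

(ii) Let $|\lambda_i|\ge e^\gamma\rho_\star$, so that $|\mu_i|\ge e^\gamma$. Lemma~\ref{lem:synth} gives $\omega(\Phi c_i)\lesssim\eps^2$. By the definition of $N$,
\[
\dist(\Phi c_i,\range N)\le\omega(\Phi c_i)/\eps\lesssim\eps.
\]
Hence $z_i=N^*\Phi c_i$ satisfies
\[
Cz_i=c_i+O_K(\eps),\qquad1\lesssim\norm{z_i}\lesssim1,\qquad(S'-\mu_iS)z_i=O_K(\eps).
\]
Let $Z_i$ be an orthonormal basis of the orthogonal complement of $z_i$, and consider the $d\times m$ matrix
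\[
H_i=\big((S'-\mu_iS)Z_i\ \ \ Sz_i\big)=\Om X\big((\Lambda-\mu_iI)CZ_i\ \ \ c_i\big)+O_K(\eps).
\]
Expanding in eigenvectors shows that $\norm{(\Lambda-\mu_iI)b+\alpha c_i}\gtrsim|\alpha|+\dist(b,\mathbb{C}c_i)$ for all $b$ and $\alpha$. Also $\dist(CZ_ia,\mathbb{C}c_i)\gtrsim\norm a$, because this holds with $Cz_i$ in place of $c_i$ by \eqref{eq:N}, and $\eps$ is small. Therefore $\sigma_m(H_i)\gtrsim1$.

The matrix $\Gamma$ is independent of $H_i$. So $\Gamma^*H_i$ is an $m\times m$ standard complex Gaussian matrix times the triangular QR factor of $H_i$. The smallest singular value of such a Gaussian matrix is below $1/K$ with probability at most $m/K^2$ \cite{Edelman}. By Markov's inequality, $\norm\Gamma>K$ has probability at most $dm/K^2$. Outside an event of probability at most $2d^2/K^2<0.05$, we thus have $\norm\Gamma\lesssim1$ and $\norm{(\Gamma^*H_i)^{-1}}\lesssim1$ for all the indices $i$ considered. Now
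\[
\Gamma^*\big(S'-(\mu_i-\alpha)S\big)(z_i+Z_ia)=\Gamma^*(S'-\mu_iS)z_i+\Gamma^*H_i\begin{pmatrix}a\\\alpha\end{pmatrix}+\alpha\,\Gamma^*SZ_ia.
\]
As a function of $(a,\alpha)$, this has a constant term $O_K(\eps)$, a linear term with inverse $O_K(1)$, and a quadratic term with coefficient $O_K(1)$. By the contraction principle it has a zero $(a,\alpha)=O_K(\eps)$.

At $\mu=\mu_i-\alpha$, the matrix $\Gamma^*(S'-\mu S)Z_i$ still has rank $m-1$. The eigenvector of the pencil for $\mu$ is therefore unique up to scaling, and the algorithm finds the normalization of $z_i+Z_ia$. Its residual is $O_K(\eps)$, so it passes the test. This proves (ii).

The calls to Algorithm~\ref{alg:learn} take at most $4d(2+4+\dots+q)\le8dq$ steps, and the eigenvectors take at most $kq$ more. The operations in the small dimension sum to $O(d^3q^3)$.
\end{proof}

\subsection{Arbitrary matrices}

The assumptions of Theorem~\ref{th:free} can be enforced by a perturbation that preserves sparsity. Shah, Srivastava and Zeng \cite{SSZ} prove the following. Let an $n\times n$ matrix have norm $n^{O(1)}$, and add independent standard complex Gaussians to $O(n\log^2n)$ random entries of it. Then, with probability tending to one as $n\to\infty$, the eigenvector condition number and the inverse of the smallest distance between eigenvalues are at most $\exp(\log^{O(1)}n)$.

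\begin{corollary}\label{cor:all}
Fix $a>0$. Let $A\in\mathbb{C}^{n\times n}$ be any matrix with $\norm A\le1$, let $1\le k<n$, and let $\gamma,\eta\in[n^{-a},1]$. With probability at least $0.9-o(1)$, one can compute a sparse matrix $E$ with $\norm E\le\eta$ and, to accuracy $\eta$, every eigenpair of $A+E$ whose eigenvalue satisfies
\[
|\lambda|\ge e^\gamma\max\{|\lambda_{k+1}(A+E)|,\eta\}.
\]
The number of operations is
\[
\Big(\frac{k\,(\nnz(A)+n)}{\gamma}+\frac{k^3}{\gamma^3}\Big)\log^{O(1)}n,
\]
and the computation uses two working vectors of length $n$ with $\log^{O(1)}n$ bits per entry.
\end{corollary}
\begin{proof}
Apply the result of \cite{SSZ} to $(n/\eta)A$, and let $E$ be the perturbation multiplied by $\eta/n$. With probability $1-o(1)$, the Frobenius norm of $E$ is at most $\eta$. Theorem~\ref{th:free} then applies to $(A+E)/2$, with the tolerance $\eta/2$ and with some $\kappa=\exp(\log^{O(1)}n)$ that is at least $\max\{4n,2/\eta\}$.
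\end{proof}

\section{Conclusion}

We have shown that a sparse sketch can replace both halves of orthogonalization in a nonsymmetric eigensolver. The matrix $\Om$ replaces the inner products, as in randomized Krylov-Schur, and $\Om^*$ replaces the update by stored basis vectors. A feedback learned by doubling makes this stable with a word length that depends only logarithmically on the number of steps. When $\nnz(A)=O(n)$ and $n\ge(k/\gamma)^2$, the total work is $\widetilde O(nk/\gamma)$, that is, $\widetilde O(1/\gamma)$ times the cost of writing down $k$ vectors.

These are asymptotic results. The exponents of $K$ were not optimized and no numerical experiments were made, so we do not claim that double precision suffices for the algorithms as stated. Rounding errors in the small dimension were not analyzed. The number of products is that of a block method, and single-vector Krylov-Schur may need fewer on favorable spectra. Two questions remain: whether the Toeplitz structure can lower the term $k^3/\gamma^3$, and whether the curve of Corollary~\ref{cor:faber} can be learned in the same way as the radius in Lemma~\ref{lem:radius}.

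\end{document}
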